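# PROGRAMMING UNDER UNCERTAINTY: SEPARABLE EQUIVALENTS OF SMOOTH, STRONGLY CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a function $f$ on a polytope $X\subset R^d$ *representable* if $f(x)$ is the optimal value of a finite separable convex program

$$\text{Minimize } w_0\quad\text{subject to}\quad (x,w)\in\Pi,\qquad \varphi_i(w_{j(i)})\le w_{k(i)},$$

where $\Pi$ is a polytope and the $\varphi_i$ are convex functions of one variable. We prove that $f$ is representable, exactly, if it has $10^5d^2$ continuous derivatives near $X$ and a positive definite Hessian on $X$. This is a convex counterpart of Kolmogorov's superposition theorem. Neither hypothesis can simply be omitted.

The theorem applies to two-stage linear programs with a bounded first stage, a bounded full-dimensional dual recourse set, and a suitably smooth positive density, such as a correlated normal one. Each is equivalent to a simple recourse problem with constraints on the expected shortages, in which only one-dimensional distributions occur. The result is an existence theorem, and the programs obtained are very large.

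## TABLE OF CONTENTS

I. Introduction
II. The Equivalent Separable Program
III. Recourse Functions and Convex Bodies
IV. An Iterative Construction of the Superposition
References
Appendix I
Appendix II

## I. INTRODUCTION

Consider the two-stage linear program

$$(1)\qquad \begin{aligned}\text{Minimize}\quad & cx+E_\xi\{qy\}\\ \text{subject to}\quad & Ax=b,\quad Tx+My=\xi,\quad x\ge0,\quad y\ge0,\end{aligned}$$

in which $x$ is fixed before the random vector $\xi\in R^d$ is seen and $y$ afterwards. With $\chi=Tx$, the expected cost of the second stage is

$$(2)\qquad Q(\chi)=E_\xi\min\{qy\mid My=\xi-\chi,\ y\ge0\}.$$

Wets [1] treated the case $M=(I,-I)$, which he named the complete problem and which is now called simple recourse. He showed that $Q$ is then a sum of convex functions of one variable. Only the marginals of $\xi$ matter, and the methods of separable programming [2] apply. For other matrices $M$, the function $Q$ is in general a multiple integral that depends on the joint distribution.

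We ask whether separability can be restored by adding finitely many variables, with no loss of convexity or exactness. A function $f$ on a polytope $X\subset R^d$ is <u>representable</u> if, for all $x\in X$,

$$(3)\qquad f(x)=\min\{w_0\mid (x,w)\in\Pi,\ \ \varphi_i(w_{j(i)})\le w_{k(i)},\ i=1,\dots,m\}.$$

Here $w$ is a finite vector, $\Pi$ is a (bounded) polytope, and each $\varphi_i:R\to R$ is convex with a Lipschitz derivative. We ask for the function itself, and not just the minimizers of one problem, so that a single program serves for all first-stage data.

**(4) <u>Theorem</u>:** Let $\sigma=10^5d^2$. If $f$ is of class $C^\sigma$ in a neighborhood of a polytope $X\subset R^d$, and its Hessian is positive definite on $X$, then $f$ is representable on $X$.

Kolmogorov [3] proved that every continuous function on a cube is a superposition of continuous functions of one variable and addition. The inner functions can be taken Lipschitz [4], [5]. Used as a reformulation, this theorem gives nonconvex programs, even for convex $f$. There are also strong obstructions to making the functions smooth; see [6].

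Convex separable reformulations are valuable in computation [7]. They are normally derived from a formula for $f$ by composition rules [8]. The general results known to us concern semialgebraic sets. Helton and Nie [9] obtained semidefinite representations under curvature conditions. Scheiderer [10] obtained second-order cone representations for compact convex semialgebraic sets with Nash-smooth boundary of positive curvature. This is the closest result to (4), which needs no algebraic hypothesis but allows general convex functions of one variable. Without smoothness there are counterexamples, due to Fawzi [11] and Saunderson [12].

Our proof borrows several devices. Staircase functions that give addresses to small cells are Kolmogorov's. Their Lipschitz constants are controlled through arc length, as in Kahane [5]. The storage of local Taylor coefficients is familiar from approximation by networks, e.g. [13]. The iteration over rapidly decreasing scales is of Nash–Moser type [14].

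Section II reduces (4) to an identity on a fixed Lipschitz surface. Section III gives applications and limits. Section IV proves the identity, with two constructions left to the appendices. We write $|\cdot|$ for the Euclidean norm and $D^k$ for the derivatives of order $k$.

## II. THE EQUIVALENT SEPARABLE PROGRAM

### A. <u>Rules of composition</u>

Affine functions are representable. So is $\varphi(\ell(x))$, for $\ell$ affine and $\varphi$ as in (3), and hence so is every convex quadratic. The class is closed under non-negative linear combinations and affine substitutions. On a box it is closed under minimization in some of the variables. These facts follow by placing programs side by side, with wide bounds on the new variables. A convex $C^2$ function on a compact interval may serve as a $\varphi$, once it is continued by its tangents.

**(5) <u>Proposition</u>:** Let $f_+,f_-$ be continuous and representable, and let $\varphi$ be as in (3). Then $\varphi(f_+-f_-)+\Lambda(f_++f_-)$ is representable for large $\Lambda$.

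Let $|f_\pm|\le C$ and take $\Lambda\ge\max_{|t|\le2C}|\varphi'(t)|$. Then $\varphi(a-b)+\Lambda(a+b)$ is non-decreasing in $a$ and in $b$ on $[-C,C]^2$. Minimize it subject to $f_+\le a\le C$ and $f_-\le b\le C$. ∎

By a <u>superposition</u> we mean a function obtained from affine functions by finitely many additions and substitutions into $C^2$ functions of one variable. Products are included, since $4ab=(a+b)^2-(a-b)^2$.

**(6) <u>Proposition</u>:** If $\Phi$ is a superposition on a box, then $\Phi(z)+\Lambda|z|^2$ is representable for some $\Lambda$. This constant depends only on the box, the sequence of operations, and $C^2$ bounds for the functions used.

Let $\mathcal D$ be the vector space of continuous $h$ such that both $\pm h+\Lambda|z|^2$ are representable for some $\Lambda$. Taking $f_\pm=(\Lambda|z|^2\pm h)/2$ in (5), we find:

$$(7)\qquad h\in\mathcal D\ \Longrightarrow\ \varphi(h)+\Lambda'|z|^2\ \text{ is representable for some }\Lambda'.$$

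Let $\mathcal E=\{h\mid h,\,h^2\in\mathcal D\}$. It contains the affine functions, and we show that it is closed under both operations.

Let $h\in\mathcal E$ and $g\in C^2$. For large $a$, both functions $\pm g(t)+at^2$ are convex on the range of $h$. By (7), and because $ah^2\in\mathcal D$, we get $g(h)\in\mathcal D$. The same applies to $g^2$, so $g(h)\in\mathcal E$.

Let $h_1,h_2\in\mathcal E$. By (7), both $(h_1\pm h_2)^2+\Lambda'|z|^2$ are representable. The identity

$$-(h_1+h_2)^2=(h_1-h_2)^2-2h_1^2-2h_2^2$$

then gives $h_1+h_2\in\mathcal E$. Every constant chosen depends only on the data stated. ∎

### B. <u>An identity on a surface</u>

Let $\Omega=[\frac14,\frac34]^d$. We add variables $\eta\in R^{64d}$ and write $z=(x,\eta)$. The following result is proved in Section IV.

**(8) <u>Theorem</u>:** For each $d$ there are $\varepsilon>0$ and a map $\gamma:[0,1]^d\to[-1,1]^{64d}$, each component $\gamma_i$ being a 1-Lipschitz function of a single coordinate $x_{p(i)}$, with the following property. If $\|G\|_{C^\sigma(R^d)}\le\varepsilon$, there is a superposition $\Phi$ on $R^{65d}$ such that

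$$\Phi(x,\gamma(x))=G(x),\qquad \nabla\Phi(x,\gamma(x))=(\nabla G(x),0)\qquad\text{for all }x\in\Omega.$$

The sequence of operations is the same for all $G$. Each function used is either independent of $G$ or has $C^2(R)$ norm at most 1.

A convex program cannot impose the equation $\eta=\gamma(x)$. It can only penalize departures from it. The vanishing of $\nabla_\eta\Phi$ makes a penalty of quadratic size exact.

**(9) <u>Proposition</u>:** There is a constant $\Lambda_d$ such that $G(x)+\mu|x|^2$ is representable on $\Omega$ whenever $\mu\ge\Lambda_d\|G\|_{C^\sigma(R^d)}$.

By homogeneity it suffices to find one $\mu$ that works for all $G$ of norm at most $\varepsilon$. Take $\Phi$ from (8) and work on $\Omega\times[-1,1]^{64d}$. By (6) and Taylor's formula in $\eta$, there is a $\Lambda$ depending only on $d$ such that $\Phi+\Lambda|z|^2$ is representable and

$$|\Phi(x,\eta)-G(x)|\le\Lambda|\eta-\gamma(x)|^2.$$

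Continue $\gamma_i$ by constants outside $[0,1]$ and put $\theta_i(t)=t^2+\int_0^t\gamma_i$. Then $1\le\theta_i''\le3$ almost everywhere. The conjugate function is therefore $\theta_i^*(s)=s^2/6+\vartheta_i(s)$, where $\vartheta_i$ is convex with a Lipschitz derivative. The Fenchel gap

$$E_i(t,\eta_i)=\theta_i(t)+\theta_i^*(\eta_i+2t)-t(\eta_i+2t)$$

vanishes at $\eta_i=\gamma_i(t)$, and it is at least $(\eta_i-\gamma_i(t))^2/6$. With $a=6\Lambda+6$ we obtain

$$(10)\qquad G(x)=\min_\eta\Big\{\Phi(x,\eta)+a\sum_iE_i(x_{p(i)},\eta_i)\Big\}.$$

Now $aE_i-\Lambda\eta_i^2$ is the sum of $a\theta_i(t)$, $a\vartheta_i(\eta_i+2t)$, and a quadratic form in $(t,\eta_i)$ in which $\eta_i^2$ has coefficient 1. The form becomes convex when a large multiple of $t^2$ is added. Hence the expression in braces, increased by $\mu|x|^2$, is representable for some $\mu$ depending only on $d$. So is its minimum in $\eta$. ∎

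### C. <u>Proof of Theorem (4)</u>

After an affine change of variables, $X\subset\Omega$. Write $X_\beta$ for the closed $\beta$-neighborhood of $X$. Choose $\mu,\beta>0$ so that $f_1=f-\mu|x|^2$ is convex and $C^\sigma$ on $X_{3\beta}$.

We first approximate $f_1$ in $C^\sigma(X_\beta)$ by smooth representable functions. For finitely many affine $\ell_i$ and $\tau>0$, the function

$$g(x)=\tau\log\sum_ie^{\ell_i(x)/\tau}=\min\Big\{s\ \Big|\ \sum_ie^{(\ell_i(x)-s)/\tau}\le1\Big\}$$

is smooth and representable on every polytope. Such functions approximate $f_1$ uniformly on $X_{2\beta}$.

Fix a mollifier $\omega\ge0$, of radius less than $\beta$, with $f_1*\omega$ close to $f_1$ in $C^\sigma(X_\beta)$. Then choose $g$ with $g*\omega$ close to $f_1*\omega$ in that norm. The Riemann sums of $g*\omega$ converge in the same norm. They are non-negative combinations of translates of $g$, so they are representable.

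Let $f_2$ be such a sum. Let $G$ be the product of $f_1-f_2$ with a fixed cutoff that equals 1 on $X$ and is supported inside $X_\beta$. For a close enough approximation, $\Lambda_d\|G\|_{C^\sigma}\le\mu$. On $X$ we have $f=f_2+(G+\mu|x|^2)$, and (9) applies. ∎

## III. RECOURSE FUNCTIONS AND CONVEX BODIES

### A. <u>$\xi$ has a smooth positive density</u>

**(11) <u>Proposition</u>:** Let $\{\pi\mid\pi M\le q\}$ be bounded with non-empty interior. Let $\xi$ have a finite mean and a positive $C^\sigma$ density whose derivatives up to order $\sigma$ are integrable. Suppose that $Tx$ lies in a polytope $X$ for all first-stage feasible $x$. Then (1) has the same optimal value and the same optimal vectors $x$ as a problem

$$(12)\qquad\begin{aligned}\text{Minimize}\quad&cx+w_0\\ \text{subject to}\quad&Ax=b,\quad x\ge0,\quad(Tx,w)\in\Pi,\\&w_{j(i)}+y_i^+-y_i^-=\zeta_i,\quad y_i^\pm\ge0,\quad E\{y_i^+\}\le\ell_i(w),\qquad i=1,\dots,m.\end{aligned}$$

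Here $w$ is a first-stage decision, the $\ell_i$ are affine, and the $\zeta_i$ are bounded scalar random variables with bounded densities. None of these new data depends on $c,A,b,T$, once $X$ is fixed.

Every non-degenerate normal distribution satisfies the hypothesis on $\xi$.

Let $v(s)=\max\{\pi s\mid\pi M\le q\}$ and let $p$ be the density. Then $\nabla Q(\chi)=-\int\nabla v(s)\,p(s+\chi)\,ds$. Since $\nabla v$ is bounded, $Q$ is $C^\sigma$.

Strong convexity in this setting is due to Schultz [15]; here is the short argument we need. For a direction $e\ne0$, the derivative $\partial_e^2v$ is a non-negative measure. It is not zero, because $v(e)+v(-e)>0$. Write $p=p_1+p_2$ with both parts non-negative, and with $p_1$ smooth, of compact support, and positive on a large ball. The contribution of $p_2$ to $Q$ is convex. That of $p_1$ has second derivative $\int p_1(s+\chi)\,\partial_e^2v(ds)>0$. Thus (4) applies to $Q$.

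In the resulting program (3), let $w_{j(i)}$ range over $[\alpha,\beta]$. On this interval,

$$\varphi_i(t)=\varphi_i(\beta)+\varphi_i'(\beta)(t-\beta)+\int_\alpha^\beta(s-t)^+\varphi_i''(s)\,ds.$$

If $\varphi_i$ is affine there, we absorb its constraint in $\Pi$. Otherwise we give $\zeta_i$ a density proportional to $\varphi_i''$ on $[\alpha,\beta]$. The constraint becomes $E(\zeta_i-w_{j(i)})^+\le\ell_i(w)$, which is the condition for the last line of (12) to be solvable. ∎

The constraints on $E\{y_i^+\}$ are the integrated chance constraints of Klein Haneveld [16]. Only the marginal distributions of the $\zeta_i$ enter (12).

### B. <u>Convex bodies</u>

**(13) <u>Proposition</u>:** A compact convex body in $R^d$ whose boundary is $C^\sigma$, with positive principal curvatures, is a linear image of an affine section of a finite product of compact convex subsets of the plane.

Put the origin in the interior and let $g$ be the gauge of the body. Away from the origin, $g^2$ is $C^\sigma$ with positive definite Hessian. Let $\theta$ be smooth and convex, zero up to $1/4$, with $\theta'>0$ afterwards and $\theta(1)=1$. Let $\psi$ be a cutoff equal to 1 on $\{g\le2/3\}$ and supported in $\{g<5/6\}$. For small $\beta>0$, the function $f=\theta(g^2)+\beta\psi|x|^2$ satisfies (4), and the body is $\{f\le1\}$.

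Add $w_0\le1$ to (3), and introduce slacks and copies of variables. What remains consists of linear equations and of compact convex conditions on disjoint groups of at most two variables. ∎

### C. <u>The two hypotheses</u>

Say that a cone <u>lifts</u> if it is a linear image of a linear section of a finite product of closed convex cones of dimension at most 3. Chains of non-empty faces in such factors have at most four members. By Saunderson's theorem [12], it follows that the cone of positive semidefinite $4\times4$ matrices does not lift. Let $\Sigma\subset R^9$ be its base of matrices of trace 1.

**(14) <u>Proposition</u>:** On a large cube in $R^9$ centered at 0, there are a $C^\infty$ convex function and a non-smooth strongly convex function, neither of which is representable.

If $f$ is representable, homogenizing the description in III.B shows that the cones over its sublevel sets and over its truncated epigraph lift.

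Let the affine inequalities $\ell_j\le0$, $j\ge1$, define $\Sigma$. Let $\theta\ge0$ be smooth and convex, vanishing exactly on $(-\infty,0]$. For rapidly decreasing $\beta_j>0$, the function $\sum\beta_j\theta(\ell_j)$ is $C^\infty$ and convex, with zero set $\Sigma$. This is the first example.

For the second, take $f(x)=|x|^2+\max_{s\in\Sigma}sx$. The dual of a closed cone that lifts also lifts: pass to the smallest face of the product containing the section, and apply conic duality [17]. Exposed faces lift as well. For the cone over the truncated epigraph, the dual face belonging to $(0,f(0))$ is the cone over $\partial f(0)=\Sigma$, which does not lift. ∎

### D. <u>Summary</u>

Under the hypotheses of (11), neither the recourse matrix nor the correlations prevent an exact separable convex formulation. We have not tried to reduce $\sigma$ or the size of the program, which depends on $f$. The functions $\varphi_i$ occur in the constraints, whereas in [1] they occur only in the objective. We do not know whether (4) holds in that narrower form.

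## IV. AN ITERATIVE CONSTRUCTION OF THE SUPERPOSITION

We now prove (8). The letters that do not occur in its statement are free for new use.

The construction proceeds in cycles $j=1,2,\dots$. Each cycle removes most of the error $G-\Phi$ in a thin tube around the surface $\eta=\gamma(x)$. The order of accuracy $r$ of a cycle has no influence on the ratios between its scales, so $r$ can be taken large enough to pay for all losses.

### A. <u>The scales</u>

Put

$$\nu=200d,\qquad r=\nu^2+1,\qquad P_j=2^{-N\nu^{j+2}}\quad(j\ge-2).$$

Thus $P_{j+1}=P_j^\nu$ and $2r\le\sigma$. The constants $C$, and those implied by $O(\cdot)$, depend only on $d$. The integer $N$ is taken large with respect to all of them.

In cycle $j$ we write

$$P=P_j,\qquad\delta=P_{j-3},\qquad h=P^{13},\qquad\kappa=\kappa_j=P^2h^{2d+2}=P^{26d+28}.$$

All four are powers of 2. Note that $P=\delta^{\nu^3}$ and $\kappa_{j-1}\ge P^{1/3}$.

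We use three continuous functions $u(t),m_0(t),m_1(t)$. For $b\in\{0,1\}$, set $u(t)=b$ when $t/h$ is within $1/4$ of an integer of parity $b$. Set $m_b(t)=m$ when $t/h$ is within $3/4$ of an integer $m$ of parity $b$. Interpolate linearly elsewhere. For every $t$ and $b$,

$$(15)\qquad u(t)=1-b,\quad\text{or } m_b(t)\text{ is an integer of parity } b\text{ with }|m_b(t)-t/h|\le1.$$

### B. <u>The surface</u>

The $64d$ variables $\eta$ are divided into <u>blocks</u> of eight, named

$$(g,\ g',\ w,\ w',\ u,\ X,\ c_0,\ c_1).$$

A block is specified by a <u>class</u> modulo 4, a coordinate $p\in\{1,\dots,d\}$, and a <u>side</u> $a\in\{0,1\}$. Cycle $j$ uses the blocks of class $j$ modulo 4.

A <u>unit</u> consists of $d$ blocks of one class, one for each $p$, with sides $a_1,\dots,a_d$. Each class has $2^d$ units. The <u>address</u> $v\in R^{6d}$ of a unit lists the last six variables of its blocks. The <u>label</u> of an address is $X_1+\dots+X_d$.

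**(16) <u>Proposition</u>:** To each block one can assign a 1-Lipschitz curve $\gamma:[0,1]\to[-1,1]^8$ so that the following holds for every cycle $j$ of its class.

(a) There are a curve $\gamma^j$ with $|\gamma-\gamma^j|\le CP_{j+1}$, and a finite set of <u>stations</u> in $P\mathbb Z^8$, such that each $t$ is of one of two kinds.

- <u>Closed</u>: at $\gamma^j(t)$, one of $g,g'$ and one of $w,w'$ belong to $P\mathbb Z$.
- <u>Open</u>: for a station $n$ and some $\lambda\in(0,1]$,

$$\gamma^j(t)=n+\Big(\frac{P\lambda}4,\ \frac{P\lambda}4,\ \kappa\lambda,\ \kappa\lambda,\ \kappa u(t),\ \frac{\kappa t}h,\ \frac{\kappa\,m_0(t)}{h^{2p}},\ \frac{\kappa\,m_1(t)}{h^{2p}}\Big).$$

(b) There are smooth functions with $\psi_{p,0}+\psi_{p,1}=1$ on $R$ and $|D^k\psi_{p,a}|\le C\delta^{-2k}$ for $k\le2r$. Every $t\in[0,1]$ within $P$ of the support of $\psi_{p,a}$ is open for the block $(p,a)$, with $\lambda=1$.

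(c) Call station of a unit the address formed from one station of each of its blocks. Distinct stations of a unit have labels at least $\delta^2(\delta/2)^d$ apart.

The proof is in Appendix I. At an open $t$, the last six entries of $\gamma^j(t)-n$ are $O(P^2)$.

Evaluating the curve of each block at its coordinate $x_p$ defines the map $\gamma$ of (8). Put $Z(x)=(x,\gamma(x))$ and $S=Z(\Omega)$. Define the tube

$$S_j=\{z\ :\ |z-Z(t)|\le P_j^2\kappa_j\ \text{ for some }t\in\Omega\}.$$

We call such a $t$ a <u>base point</u> of $z$. Each block of $z$ in the class of $j$ is then within $P\kappa$ of $\gamma^j(t_p)$.

For a unit of this class put $\psi(x)=\prod_p\psi_{p,a_p}(x_p)$. These $2^d$ functions add up to 1. Let $\Omega'$ be the $P^2$-neighborhood of $\Omega$.

### C. <u>Tables</u>

A <u>table</u> is a function $\sum_{\ell\in\mathcal L}\phi_\ell(\ell\cdot v)$ of the address of a unit. The $\phi_\ell$ are its <u>profiles</u>. The finite set $\mathcal L$ of integer vectors depends only on $d$. It consists of the vector defining the label and the vectors that occur in Appendix II.

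**(17) <u>Proposition</u>:** Fix a cycle $j$ and a unit of its class. Let $W\in C^r(\Omega')$ vanish off the support of $\psi$, and let $|D^kW|\le\mu P^{-12k}$ for $k\le r$, where $\mu\le1$. Then there is a table $\widehat W$, with smooth profiles, such that:

(a) $|D^k\phi_\ell|\le C\mu\kappa^{-k}$ on $R$, for $k\le3r$;

(b) for each $z\in S_j$, with base point $t$, there is $x^*\in\Omega'$ with $|x^*-t|\le P^2$ and $\widehat W(v)=W(x^*)+O(P^r)$.

The proof is in Appendix II.

### D. <u>The form of $\Phi$</u>

Let $\tau_i(z)$ run through the functions $\cos2\pi k\cdot z$ and $\sin2\pi k\cdot z$, for $k\in\mathbb Z^{65d}$ with all entries less than $r$ in absolute value.

To each unit we attach a vector $y$ with two kinds of components:

- $y_\alpha$, for multi-indices $\alpha$ in the variables $z$ with $|\alpha|\le3$;
- $y_{i,\beta}$, for multi-indices $\beta$ in the variables $v$ with $|\beta|<r$.

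With sines of vectors taken by components, let

$$H(z,y)=\prod_{p=1}^d(\sin2\pi g_p\,\sin2\pi g_p')^r\ \sum_i\tau_i(z)\sum_{|\beta|<r}\sin(2\pi y_{i,\beta})\,(\sin2\pi v)^\beta,$$

$$\Theta_j(z,y)=\sum_{|\alpha|\le3}y_\alpha z^\alpha+\sum_lP_l^3\,H(z/P_l,\,y/P_l).$$

The last sum is over the cycles $l\le j$ in the class of the unit. After cycle $j$, each component of $y$ will be a table, and we set

$$(18)\qquad\Phi_j(z)=\sum_{\text{units}}\Theta_j(z,y(v)).$$

A unit is <u>ready for cycle</u> $l$ if, for each of its stations $n$ in that cycle and each $i$, we have $y_{i,0}(n)\in P_l\mathbb Z$ and all derivatives of order less than $r$ of

$$(19)\qquad\sum_{|\beta|<r}\sin\big(2\pi y_{i,\beta}(v)/P_l\big)\,\big(\sin(2\pi v/P_l)\big)^\beta$$

vanish at $v=n$. This condition hides the earlier contents of the tables from the new term of $\Theta_l$.

### E. <u>One cycle</u>

Let $\varepsilon=P_0^{r-1}$, and regard $G$ as a function of $z$.

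**(20) <u>Proposition</u>:** If $\|G\|_{C^{2r}}\le\varepsilon$, the tables can be built so that, after each cycle $j$:

(a) every profile is a sum of smooth terms added in the cycles $l\le j$, and the term of cycle $l$ has $k$-th derivative at most $P_l\kappa_l^{2-k}$ in absolute value, for $0\le k\le3r$;

(b) $|G-\Phi_j|\le P_j^{r-1}$ on $S_j$;

(c) every unit is ready for the next cycle of its class.

For $j=0$ take $y=0$. Assume the statements for $j-1$. Only the units in the class of $j$ will be changed.

**Step 1. The present error.** From (a) and $\kappa_{j-1}\ge P^{1/3}$, we have $|y|\le CP_1$ and

$$(21)\qquad|D^ky|\le CP_1P^{-(k-1)/3},\qquad1\le k\le3r.$$

On the bounded region that concerns us, the $k$-th derivatives of $\Theta_l$ and of $\partial_y\Theta_l$ are $O(P_l^{-k})$. By the chain rule,

$$(22)\qquad|D^k\Phi_{j-1}|+\big|D^k[\partial_y\Theta_{j-1}(z,y(v))]\big|\le CP^{-k/3},\qquad k\le2r.$$

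Put $e=G-\Phi_{j-1}$. By (b), $|e|\le P^\nu$ on $S_{j-1}$, which contains all points within $2P$ of $S$. On a ball of radius $P$ we have the interpolation inequality

$$P^k|D^ke|\le C\big(\sup|e|+P^{2r}\sup|D^{2r}e|\big).$$

Together with (22), it gives

$$(23)\qquad|D^ke|\le CP^{\nu-k}\quad\text{within distance } P\text{ of } S,\qquad k\le2r.$$

**Step 2. The new term.** For each unit of the class,

$$(24)\qquad\Theta_j(z,y(v))=\Theta_{j-1}(z,y(v))+O(P^r)\quad\text{on } S_j.$$

Indeed, let $t$ be a base point of $z$. If some $t_p$ is closed, then $\sin(2\pi g_p/P)$ or $\sin(2\pi g_p'/P)$ is $O(\kappa)$, and this factor occurs to the power $r$. If all $t_p$ are open, then $v=n+O(P^2)$ for a station $n$. The function (19), with $l=j$, vanishes to order $r$ at $n$. By (21) its $r$-th derivatives are $O(P^{-r})$, so its value at $v$ is $O(P^r)$.

**Step 3. A finite system of equations.** Fix a unit of the class. Let $Z^*$ be the convolution of $Z$ with an even mollifier of radius $P^2$. On $\Omega'$, the first $d$ coordinates of $Z^*(x)$ are $x$. Moreover $|Z^*-Z|\le CP^2$ and $|D^kZ^*|\le CP^{2-2k}$ for $1\le k\le2r$.

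For a function $F$ of $z$, define the scaled jet

$$J_xF=\big(P^{|\alpha|}\,\partial^\alpha F(Z^*(x))\big)_{|\alpha|<r}.$$

Let $Y$, with $|Y|\le1$, be a constant increment of the components $y_\alpha$ and $y_{i,0}$. We wish to solve $\mathcal N(x,Y)=T(x)$, where

$$\mathcal N(x,Y)=J_x\big[\Theta_j(z,y(v)+Y)-\Theta_j(z,y(v))\big],\qquad T(x)=J_x(\psi e).$$

By (21), (23) and the chain rule,

$$(25)\qquad|D^kT|\le CP^{\nu-2k}\quad(k\le r),\qquad|D^k_{x,Y}\,\partial_Y\mathcal N|\le CP^{-2k}\quad(k\le r+1).$$

Also $T$ vanishes off the support of $\psi$.

Let $L(x)=\partial_Y\mathcal N(x,0)$, and let $U$ be the set of $x\in\Omega'$ at distance less than $P$ from the support of $\psi$. We claim that

$$(26)\qquad L(x)\text{ has a right inverse of norm } O(P^{-5})\text{ for every } x\in U.$$

The column of $L$ belonging to $y_{i,0}$ is the jet of

$$\partial_{y_{i,0}}\Theta_{j-1}(z,y(v))+2\pi P^2\,\Gamma(z)\,\tau_i(z/P)\cos\big(2\pi y_{i,0}(v)/P\big),$$

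where $\Gamma=\prod_p\big(\sin(2\pi g_p/P)\sin(2\pi g_p'/P)\big)^r$. Call the two summands old and new. By (16b), every $x_p$ is open with $\lambda=1$. The three factors of the new summand behave as follows.

- At $Z^*(x)$, the numbers $g_p/P$ and $g_p'/P$ are $\frac14+O(P)$ modulo 1. Multiplication by $\Gamma$ is therefore an automorphism of the space of jets, with bounded inverse.
- At that point $v=n+O(P^2)$, and $y_{i,0}(n)\in P\mathbb Z$. By (21), the jet of the cosine differs from the jet of 1 by $O(P_1)$.
- The jets of the $\tau_i(z/P)$ span the space of jets, with bounded coefficients. Indeed, their span contains the monomials of degree less than $r$ in the local coordinates $\sin\big(2\pi(z-Z^*(x))/P\big)$.

For $N$ large, the new summands therefore produce any jet of norm 1 with coefficients $O(P^{-2})$.

By (22), the old summands then contribute $O(P^{-2}P^{8/3})=O(P^{2/3})$ to the entries of order at least 4, and $O(P^{-2})$ to the others. The columns $J_xz^\alpha$, $|\alpha|\le3$, cancel the latter entries exactly, with coefficients $O(P^{-5})$, and they do not affect the former. We obtain a linear map $A$ with $\|A\|\le CP^{-5}$ and $\|LA-I\|\le\frac12$. This proves (26).

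**Step 4. Solution of the system.** Say that a function on $U$ has <u>size</u> $\mu$ if its $k$-th derivatives are $O(\mu P^{-12k})$ for $k\le r$. Sizes multiply under products.

By (26), $(LL^{\mathsf T})^{-1}=O(P^{-10})$. By (25), each differentiation of this inverse costs a factor $O(P^{-12})$. Hence $L^+=L^{\mathsf T}(LL^{\mathsf T})^{-1}$ has size $P^{-10}$, while $T$ has size $P^\nu$.

Put $\mathcal Q(Y)=\mathcal N(x,Y)-L(x)Y$. With $Y_s=sY+(1-s)Y'$,

$$\mathcal Q(Y)-\mathcal Q(Y')=\int_0^1\!\!\int_0^1\partial_Y^2\mathcal N(x,s'Y_s)\,[\,Y_s,\ Y-Y'\,]\,ds\,ds'.$$

Suppose that $Y(x)$ and $Y'(x)$ have size $P^{\nu-10}$ and their difference has size $\mu$. By (25), the factor $\partial_Y^2\mathcal N(x,s'Y_s(x))$ has size $P^{-2}$. So $\mathcal Q(Y)-\mathcal Q(Y')$ has size $P^{\nu-12}\mu$.

Define

$$Y^0=0,\qquad Y^{l+1}=L^+\big(T-\mathcal Q(Y^l)\big),\qquad W=Y^r.$$

Since $\nu\ge23$, induction shows that $Y^{l+1}-Y^l$ has size $P^{\nu-10+l}$ for $l<r$. Thus $W$ has size $P^{\nu-10}$, and

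$$(27)\qquad\mathcal N(x,W(x))-T(x)=\mathcal Q(Y^r)-\mathcal Q(Y^{r-1})=O(P^r).$$

The function $W$ vanishes wherever $T$ does. Extended by zero, it is $C^r$ on $\Omega'$, and the estimate in (27) holds throughout $\Omega'$.

**Step 5. The correction.** Apply (17) to each component of $W$ and add the tables $\widehat W$ to $y$. Since $\nu-10>52d+57$, the added profiles have $k$-th derivatives at most $\frac12P\kappa^{2-k}$.

Let $z\in S_j$ and take $x^*$ from (17b). The proof of (17) gives the same $x^*$ for all components. As $\partial_y\Theta_j$ is bounded,

$$\Theta_j\big(z,y(v)+\widehat W(v)\big)=\Theta_j\big(z,y(v)+W(x^*)\big)+O(P^r).$$

Hold $x^*$ fixed and consider

$$F(z')=\Theta_j\big(z',y(v')+W(x^*)\big)-\Theta_j\big(z',y(v')\big)-(\psi e)(z').$$

By (27), $J_{x^*}F=O(P^r)$. The $r$-th derivatives of $F$ are $O(P^{-r})$ within distance $P$ of $S$, and $|z-Z^*(x^*)|\le CP^2$. Taylor's formula gives $F(z)=O(P^r)$.

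In view of (24), the contribution of the unit to (18) has increased by $\psi e+O(P^r)$. The functions $\psi$ add up to 1. Hence the new error is $O(P^r)$ on $S_j$.

**Step 6. Preparation for cycle $j+4$.** Let $P'=P_{j+4}$. The present tables satisfy $(P')^{k-1}|D^ky|\le CP_1$ for $1\le k\le r$.

Fix a unit of the class, one of its stations $n$ for cycle $j+4$, and an index $i$. Near $n$, use the coordinates $\omega=\sin(2\pi v/P')$. The functions

$$\Delta_\beta(\omega)=\big(y_{i,\beta}(v)-y_{i,\beta}(n)\big)/P'$$

vanish at 0, and their derivatives there, up to order $r$, are $O(P_1)$.

Put $a_0=0$. In order of increasing $|\beta|$, choose $a_\beta$ so that $-\sin2\pi a_\beta$ is the Taylor coefficient of $\omega^\beta$ in

$$\sum_{|\beta'|<|\beta|}\sin\big(2\pi(a_{\beta'}+\Delta_{\beta'}(\omega))\big)\,\omega^{\beta'}.$$

Each contribution to this coefficient contains a derivative of some $\Delta_{\beta'}$. The coefficient is therefore $O(P_1)$, and the choice is possible. With these numbers, the sum over all $|\beta'|<r$ vanishes to order $r$ at 0.

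It remains to arrange that $y_{i,\beta}(n)\equiv P'a_\beta$ modulo $P'$, without changing $\Delta_\beta$ near 0. For this we add to $y_{i,\beta}$ a smooth function of the label. It is constant near the label of each station, and at most $P'$ in absolute value. By (16c), for cycle $j+4$, it can be chosen with $C^{3r}$ norm at most

$$CP'P_{j+1}^{-3r(d+2)}=CP_{j+1}^{\nu^3-3r(d+2)}\le CP_{j+1}^{\,r}.$$

This is less than $\frac12P\kappa^2$, so (a) holds. The function (18) changes by $O(P')$. The error on $S_j$ is thus at most $CP^r\le P^{r-1}$, which is (b). The units of the class are now ready, and the others were not touched, which is (c). ∎

### F. <u>Convergence</u>

By (20a), the profiles converge in $C^2(R)$, with norms at most 1 when $N$ is large.

The function $H$ is a trigonometric polynomial, so it is a finite sum of functions of single linear forms in $(z,y)$. The same forms occur in every cycle, and $\sum P_l<\infty$. Therefore $\lim\Theta_j$ is a polynomial plus finitely many $C^2$ functions of linear forms, none of them depending on $G$.

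It follows that $\Phi_j$ converges in $C^2$, on bounded sets, to a superposition $\Phi$ of the kind described in (8).

By (20b), $\Phi=G$ on $S$. The tube $S_j$ contains a ball of radius $\rho_j=P_j^2\kappa_j$ about each point of $S$, and the second derivatives of $G-\Phi_j$ are uniformly bounded. Hence

$$|\nabla(G-\Phi_j)|\le C\big(P_j^{r-1}/\rho_j+\rho_j\big)\quad\text{on } S.$$

The right side tends to zero. This proves (8), and with it (4). ∎

## APPENDIX I

We prove (16). Fix a class and a coordinate $p$. Treat the two sides together as one curve in $R^{16}$, and measure speed in the $\ell_1$ norm. Begin with the zero curve. Let $j$ be the next cycle of the class, and suppose that the preceding curve has Lipschitz constant $\Lambda\le1$.

**Stations.** For $l=0,\dots,1/\delta$, choose $(n_l^0,n_l^1)\in P\mathbb Z^{16}$ within $C\delta^2$ of the preceding curve at $t=l\delta$. Require both $X$-coordinates to be congruent to $l\delta^2(\delta/2)^p$ modulo $\delta^2$. This is possible because $P$ divides $\delta^2(\delta/2)^d$.

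The label of a station of a unit is then congruent to $\delta^2\sum_pl_p(\delta/2)^p$ modulo $\delta^2$. The $l_p$ are digits in base $2/\delta$, which proves (c).

**Travel.** Divide $[l\delta,(l+1)\delta]$ into four consecutive intervals:

1. a pause of length $\delta^2$;
2. a journey of side 0 from $n_l^0$ to $n_{l+1}^0$;
3. a pause of length $\delta^2$;
4. a journey of side 1 from $n_l^1$ to $n_{l+1}^1$.

During a journey only one coordinate moves at a time. Both journeys have the same constant speed, which is at most

$$\frac{\Lambda\delta+C\delta^2}{\delta-2\delta^2}\le\Lambda+C\delta.$$

**Offsets.** Let $d_a(t)$ be the distance from $t$ to the set of times at which side $a$ travels. The pauses ensure that $d_0+d_1\ge\delta^2$. For side $a$ put

$$\lambda'=\min(1,\ 10d_a/\delta^2),\qquad\lambda=\min\big(1,\ \max(0,\ 10d_a/\delta^2-1)\big).$$

Add to the path of this side the vector displayed in (16a), with its last four entries multiplied by $\lambda'$. This defines $\gamma^j$.

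If $\lambda>0$, then $\lambda'=1$ and the side is at a station, so $t$ is open. If $\lambda=0$, at most one of $g,g',w,w'$ lies outside $P\mathbb Z$, so $t$ is closed.

**The limit.** The offsets are $O(P)$ and add $O(P/\delta^2)$ to the speed. So the curve moves by $O(\delta)$, and its Lipschitz constant grows by $O(\delta)$. For large $N$, the sum of these amounts over all cycles is less than 1. The curves therefore converge to a 1-Lipschitz curve with values in $[-1,1]^{16}$. The next value of $\delta$ in the class is $P_{j+1}$, which gives $|\gamma-\gamma^j|\le CP_{j+1}$. This proves (a).

**Cutoffs.** Let $\psi_{p,0}$ be the indicator of $\{d_0\ge\delta^2/2\}$, mollified with radius $\delta^2/10$. Let $\psi_{p,1}=1-\psi_{p,0}$. On the support of $\psi_{p,a}$ we have $d_a\ge2\delta^2/5$, while $\lambda=1$ as soon as $d_a\ge\delta^2/5$. This proves (b). ∎

## APPENDIX II

We prove (17). Divide all address variables by $\kappa$ and keep their names. The lattice of stations now has period $V=P/\kappa$.

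**Local polynomials.** Let $B$ be the polynomial of degree $2r-1$ such that $B$ vanishes to order $r$ at 0 and $1-B$ vanishes to order $r$ at 1. Put $B_1=B$ and $B_0=1-B$, so that $B_b$ vanishes to order $r$ at $1-b$.

Fix $b\in\{0,1\}^d$ and write

$$s=\sum_pc_{p,b_p},\qquad\omega=(w,w',u,X)\in R^{4d}.$$

For each $m\in\mathbb Z^d$ with $m\equiv b$ modulo 2 and $hm\in\Omega'$, put $s_m=\sum_ph^{-2p}m_p$ and $\omega_m=(0,0,0,m)$. Let $T_m(X)$ be the Taylor polynomial of $W(hX)$ at $m$, of degree less than $r$. Define

$$\Pi_m(\omega)=T_m(X)\prod_pB(w_p)\,B(w_p')\,B_{b_p}(u_p).$$

As a polynomial in $\omega-\omega_m$, it has degree at most $K=7dr$ and coefficients $O(\mu)$.

**Functions of linear forms.** For $l\le K$, the powers $(s+k\cdot\omega)^l$, with $k\in\{0,\dots,K\}^{4d}$, span the homogeneous polynomials of degree $l$ in $(s,\omega)$. Indeed, interpolation in $k$ recovers every monomial. Hence

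$$\Pi_m(\omega)=\sum_k\pi_{m,k}\big(s+k\cdot\omega-s_m-k\cdot\omega_m\big),$$

with polynomials $\pi_{m,k}$ of one variable whose coefficients are $O(\mu)$.

For fixed $k$, the centers $s_m+k\cdot\omega_m$ are at least $h^{-2}-C/h$ apart. Their absolute values are $O(h^{-2d-1})$, which is far less than $V$. Cut off each $\pi_{m,k}$ outside a large fixed interval about its center, sum over $m$, and extend with period $V$.

We obtain $F_b=\sum_k\phi_k(s+k\cdot\omega)$, whose profiles have derivatives $O(\mu)$ up to order $3r$. With the fixed interval large enough, $F_b=\Pi_m$ whenever $|s-s_m|\le1$ and all entries of $\omega-\omega_m$ are at most $3K+3$ in absolute value.

**Vanishing on hyperplanes.** By Vandermonde's theorem, there are $\beta_0,\dots,\beta_K$ with

$$\sum_i\beta_i\,i^l=0\quad(0\le l<r),\qquad\sum_i\beta_i\,i^l=1\quad(r\le l\le K).$$

For one variable $\theta$ and a number $\theta_0$, consider the operation

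$$F(\theta)\ \longmapsto\ \sum_i\beta_i\,F\big(\theta_0+i(\theta-\theta_0)\big).$$

It preserves $V$-periodicity, and it takes functions of integer linear forms to sums of such functions. Its result vanishes to order $r$ at $\theta_0$. It fixes every polynomial of degree at most $K$ that is divisible by $(\theta-\theta_0)^r$.

Apply it to $F_b$ in each $w_p$ and $w_p'$ with $\theta_0=0$, and in each $u_p$ with $\theta_0=1-b_p$. These operations commute. The result $\widehat F_b$ has two properties.

(i) It is $O(P^r)$ whenever one of these variables is within $P$ of $\theta_0+V\mathbb Z$.

(ii) It equals $\Pi_m$ whenever $|s-s_m|\le1$ and all entries of $\omega-\omega_m$ are at most 2 in absolute value.

Put $\widehat W=\sum_b\widehat F_b$. Its linear forms depend only on $d$. In the original variables its profiles satisfy (17a).

To prove (17b), let $z\in S_j$ have base point $t$. Each scaled address variable is within $P$ of its value on the curves $\gamma^j$.

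<u>Case 1.</u> Some $t_p$ is closed. By (i), $\widehat W=O(P^r)$. By (16b), $W(t)=0$. Take $x^*=t$.

<u>Case 2.</u> All $t_p$ are open. By periodicity we may subtract the station. Put $x^*=hX$, so that $|x^*-t|\le ChP$. We claim that, for each $b$,

$$\widehat F_b=W(x^*)\prod_pB(w_p)\,B(w_p')\,B_{b_p}(u_p)+O(P^r).$$

If $u(t_p)=1-b_p$ for some $p$, both sides are $O(P^r)$. Otherwise, (15) gives an integer vector $m=(m_{b_p}(t_p))_p$ for which (ii) applies. Taylor's formula then gives

$$|T_m(X)-W(x^*)|\le C\mu\,(hP^{-12})^r\le CP^r,$$

and the claim follows.

Summing over $b$ and using $B_0+B_1=1$, we get

$$\widehat W=W(x^*)\prod_pB(w_p)\,B(w_p')+O(P^r).$$

If $W(x^*)=0$, we are done. Otherwise each $t_p$ is within $P$ of the support of $\psi_{p,a_p}$, so $\lambda=1$ in every block. Then $w_p$ and $w_p'$ are $1+O(P)$, and the product is $1+O(P^r)$.

In both cases $x^*$ is independent of $W$. ∎
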